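\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fit}{\mathrm{fit}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\ESS}{ESS}
\DeclareMathOperator{\KL}{KL}

\title{A Conservation Law for \\ Warm-Started Data Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bilevel data reweighting learns one weight per training sample, and practical solvers update the weights and the model together.
The weights they return are often degenerate.
Existing explanations freeze the model, or send the ratio $r$ of the two step sizes to infinity over a bounded horizon.
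We describe the weights at the end of training, at a finite ratio.
For least squares with Gaussian training data, in any dimension and for any strongly convex test loss, the joint dynamics reduce exactly to a heavy-ball method on the test loss.
They reach a global solution for \emph{every} $r$, and they conserve the trace of the training Hessian plus $2r$ times the test loss.
As a result, the final weights on $n$ samples have effective sample size $n^{\gamma+o(1)}$, with an exponent $\gamma$ that is below one beyond a finite ratio and decays like $1/r$.
For non-Gaussian data and a class of analytic losses that includes logistic regression, we prove that a large ratio makes the weights collapse and that they never recover, whether or not the algorithm converges.
\end{abstract}

\section{Introduction}
A large training set rarely follows the distribution on which the model will be used.
Data reweighting addresses this mismatch by tuning a weight for each training sample against a small test set~\cite{franceschi2017forward,ren2018reweight}.
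Retraining the model after each change of the weights is too expensive, so the resulting bilevel problem is solved with \emph{warm starts}: one step on the parameters, with step size $\rho$, for each step on the weights, with step size $\eta$.

Ivanova and Ablin~\cite{ivanova2023challenge} observed that this scheme tends to return very sparse weights, and related the failure to the ratio $r=\eta/\rho$.
They show that the limit $r\to0$ is the exact bilevel method.
They also show that the weights generically have sparse equilibria when the parameters are frozen, and use this to describe the limit $r\to\infty$ on a bounded time interval, under further assumptions.
Finite ratios are outside their theory, and so is the end of training.
This second gap matters.
When the test loss reaches its minimum, the hypergradient vanishes and the optimal weights form a polytope, typically full of dense points.
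Nothing in an argument with frozen parameters prevents the weights from returning to one of them, and for mean estimation we will see that they do.

This paper determines what the method converges to at every ratio for Gaussian linear regression.
The answer rests on the identity
\begin{equation}
\label{eq:law_intro}
\tr \nabla^2_{\theta\theta}G(\theta,w)+2r\,F(\theta)=\text{constant},
\end{equation}
where $G$ is the weighted training loss and $F$ is the test loss.
Each decrease of the test loss forces the weights toward inputs of larger norm, by an amount proportional to $r$, and this distortion remains after convergence.

\textbf{Contributions and paper organization}~Section~\ref{sec:problem} recalls the algorithm and gives an example in which sparsity is only transient.
In Section~\ref{sec:gaussian}, we \textbf{solve the dynamics for Gaussian regression}.
We prove \textbf{global convergence without any separation of time scales}, together with~\eqref{eq:law_intro}, first for the population flow and then for the discrete algorithm on a finite sample.
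We deduce the \textbf{exact exponent of the effective sample size}, which shows that the weights degenerate at a ratio that does not grow with $n$.
In Section~\ref{sec:general}, we leave the Gaussian model and prove that \textbf{the collapse at large ratios is irreversible}.
All proofs are in the appendix.

\textbf{Notation:} $\Delta_n$ denotes the probability simplex.
We identify $w\in\Delta_n$ with the measure $\sum_iw_i\delta_{x_i}$, and write $\E_w$ for expectation under a measure $w$.
The entropy of $w$ is $\Ent(w)=-\sum_iw_i\log w_i$ and its effective sample size is $\ESS(w)=1/\sum_iw_i^2$.
Gradients and Hessians are taken in $\theta$ unless stated otherwise.
The positive constants $c,C$ may change from line to line and may depend on the dimension.

\section{Warm-started data reweighting}
\label{sec:problem}
We are given training samples $x_1,\dots,x_n\in\R^D$ with $n\geq2$, a loss $\ell(\theta;x)$ with $\theta\in\R^p$, and a fixed test loss $F$.
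The bilevel problem is
\begin{equation}
\label{eq:bilevel}
\min_{w\in\Delta_n}F(\theta^*(w)),\qquad \theta^*(w)=\arg\min_\theta G(\theta,w),\qquad G(\theta,w)=\E_w\,\ell(\theta;x).
\end{equation}
We write $H=\nabla^2G$ for the training Hessian.

\subsection{The algorithm and its flow}
We study Algorithm~\ref{algo}, which is the warm-started mirror descent of~\cite{ivanova2023challenge} started from uniform weights.

\begin{algorithm}[h]
\caption{Warm-started reweighting}
\label{algo}
\begin{algorithmic}
\STATE {\bfseries Input:} $\theta^0\in\R^p$, $w^0=(1/n,\dots,1/n)$, step sizes $\rho$ and $\eta=r\rho$.
\FOR{$k=0,1,\dots$}
\STATE $v^k=H(\theta^k,w^k)^{-1}\nabla F(\theta^k)$
\STATE $\theta^{k+1}=\theta^k-\rho\nabla G(\theta^k,w^k)$
\STATE $w_i^{k+1}\propto w_i^k\exp\big(\eta\langle\nabla\ell(\theta^k;x_i),v^k\rangle\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The weights satisfy $w_i^k\propto\exp\lambda^k(x_i)$, where the \emph{score}
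\begin{equation}
\label{eq:score}
\lambda^k(x)=\eta\sum_{j<k}\langle\nabla\ell(\theta^j;x),v^j\rangle
\end{equation}
is defined at every point $x\in\R^D$.
In the time variable $t=k\rho$, the limit of small steps is the flow
\begin{equation}
\label{eq:flow}
\dot\theta=-\nabla G(\theta,w),\qquad
\dot\lambda(x)=r\langle\nabla\ell(\theta;x),H^{-1}\nabla F(\theta)\rangle,\qquad
w_t\propto e^{\lambda_t}w_0,
\end{equation}
with $\theta_0=\theta^0$ and $\lambda_0=0$.
When $w_0$ is the empirical measure, this is the ODE of~\cite{ivanova2023challenge}.
When $w_0$ is the law of the training samples, we call it the \emph{population flow}.

\subsection{A toy problem where the weights recover}
In mean estimation, all samples have the same Hessian.
Freezing $\theta$ then generically sends all the mass to one sample~\cite[Proposition~6]{ivanova2023challenge}.
The joint dynamics end at the opposite extreme.

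\begin{proposition}
\label{prop:mean}
Let $\ell(\theta;x)=\frac12\|\theta-x\|^2+\frac\mu2\|\theta\|^2$ with $\mu\geq0$, and $F(\theta)=\frac12\|\theta-\theta_F\|^2$.
Assume that $(1+\mu)\theta_F$ is in the interior of the convex hull of the $x_i$.
For every $r>0$ and every $\theta^0$, the weights of the flow~\eqref{eq:flow} converge to the global solution of~\eqref{eq:bilevel} with maximum entropy.
\end{proposition}

A fast update of the weights is therefore not enough to make the final weights sparse.
We now identify what does so in regression.

\section{The dynamics at a finite ratio}
\label{sec:gaussian}
\begin{assumption}[Gaussian regression]
\label{ass:gauss}
The samples are $x=(d,y)\in\R^p\times\R$, the loss is $\ell(\theta;x)=\frac12(\langle d,\theta\rangle-y)^2$, and the training samples are i.i.d.\ with law $\mathcal N(0,\Sigma_0)$, where $\Sigma_0\succ0$.
\end{assumption}
Equivalently, $d\sim\mathcal N(0,H_0)$ and $y\mid d\sim\mathcal N(\langle d,b_0\rangle,s_0)$, for some $H_0\succ0$, $b_0\in\R^p$ and $s_0>0$.
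The test data enter only through $F$ and need not be Gaussian.

\subsection{A heavy ball on the test loss}
Here $H=\E_w[dd^T]$. We introduce the variables
\begin{equation}
\label{eq:variables}
\sigma=\sqrt{2G(\theta,w)},\quad z=\frac{\nabla G(\theta,w)}{\sigma},\quad S=H-zz^T,\quad s=2\min_{\theta'}G(\theta',w).
\end{equation}
The score is a quadratic form in $x$, so the population flow stays within centered Gaussian measures for as long as it exists.
For such a measure, $S$ is the covariance of $d$ given the residual $\langle d,\theta\rangle-y$, and $s$ is the variance of the label noise.

\begin{proposition}
\label{prop:system}
Under Assumption~\ref{ass:gauss}, the population flow satisfies
\begin{equation}
\label{eq:system}
\dot\theta=-\sigma z,\qquad \dot z=r\sigma\nabla F(\theta)-Sz,\qquad \dot S=Szz^T+zz^TS,\qquad \dot s=0,
\end{equation}
where $\sigma^2=s(1+z^TS^{-1}z)$.
\end{proposition}

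The training data now appear only in the initial condition.
System~\eqref{eq:system} describes a particle with momentum $-z$ in the potential $rF$, slowed by a friction matrix $S$.
The energy $\frac12\|z\|^2+rF$ is lost at rate $z^TSz$, and $\frac12\tr S$ grows at exactly this rate.

\begin{theorem}[Convergence and conservation]
\label{thm:population}
Under Assumption~\ref{ass:gauss}, let $F$ be $C^2$ with bounded sublevel sets.
For every $r>0$ and every $\theta^0$, the population flow exists for all times, and the following hold.
\begin{enumerate}
\item[(i)] $\nabla F(\theta_t)\to0$, $\theta_t-\theta^*(w_t)\to0$, and $H_t$ converges to some $H_\infty\succ0$.
\item[(ii)] For all $t$, $\ \tr H_t+2rF(\theta_t)=\tr H_0+2rF(\theta^0)$.
\item[(iii)] If $F$ has a unique critical point $\theta_F$, then $\theta_t\to\theta_F$, and $w_t$ converges to the law $\mathcal N(0,\Sigma_\infty)$ under which
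\[
d\sim\mathcal N(0,H_\infty),\qquad y\mid d\sim\mathcal N(\langle d,\theta_F\rangle,s_0).
\]
This law is a global solution of the population bilevel problem.
\item[(iv)] If $\nabla^2F=qI$ with $q>0$, then $H_\infty=H_0+rq\,(\theta^0-\theta_F)(\theta^0-\theta_F)^T$.
\end{enumerate}
\end{theorem}

By comparison, the exact bilevel flow, in which $\theta=\theta^*(w)$ at all times, keeps both $H$ and $s$ constant (Appendix~\ref{app:system}).
It corrects the regression function and leaves the law of the inputs unchanged.
The increase of $\tr H$ is thus due entirely to the warm start.

\subsection{Finite samples and finite steps}
For the rest of this section, $F$ is $C^2$ and strongly convex with a bounded Hessian, $\theta_F$ is its minimizer, and
\[
\Delta F=F(\theta^0)-F(\theta_F)>0.
\]
This covers the least-squares loss on any test set whose inputs span $\R^p$.

\begin{theorem}
\label{thm:finite}
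Under Assumption~\ref{ass:gauss}, fix $r_0>0$.
There are $c,C>0$, depending only on $\Sigma_0,F,\theta^0,r_0$, with the following property.
If $r\geq r_0$ and
\[
\delta:=(2+r)^C\big(\rho+n^{-c/(2+r)}\big)\leq1,
\]
then, with probability at least $1-\delta$, Algorithm~\ref{algo} converges geometrically to $(\theta_F,w^\infty)$, where $w^\infty$ is a global solution of~\eqref{eq:bilevel}, and
\begin{gather*}
\big|\tr H(w^\infty)-\tr H_0-2r\Delta F\big|\leq\delta,\\
cr-C\ \leq\ \log n-\Ent(w^\infty)\ \leq\ C(1+r).
\end{gather*}
The same holds for the empirical flow~\eqref{eq:flow}, with $\rho=0$ in the definition of $\delta$.
\end{theorem}

For small steps, the theorem applies to all ratios $r_0\leq r=o(\log n/\log\log n)$.
In this range, the entropy lost by the final weights grows linearly with $r$.

\subsection{A phase transition for the final weights}
Define
\begin{equation}
\label{eq:L}
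L(r)=\lambda_{\max}(\Sigma_0^{-1}\Sigma_\infty),\qquad \gamma(r)=\min\Big(1,\frac2{L(r)}\Big).
\end{equation}
Since $\Sigma_\infty\preceq L\Sigma_0$ implies $H_\infty\preceq LH_0$, the conservation law gives
\begin{equation}
\label{eq:Lbound}
L(r)\geq1+\frac{2r\Delta F}{\tr H_0}.
\end{equation}

\begin{theorem}[Effective sample size]
\label{thm:ess}
Under Assumption~\ref{ass:gauss}, fix $r>0$, and let $n\to\infty$ and $\rho\to0$.
In probability,
\[
\frac{\log\ESS(w^\infty)}{\log n}\to\gamma(r),\qquad
\log n-\Ent(w^\infty)\to\KL\big(\mathcal N(0,\Sigma_\infty)\,\|\,\mathcal N(0,\Sigma_0)\big).
\]
We have $\gamma(r)<1$ whenever $r>\tr H_0/(2\Delta F)$, and $c/r\leq\gamma(r)\leq C/r$ for $r\geq1$.

Moreover, let $\hat\vartheta$ be the least-squares fit, with weights $w^\infty$, of new labels $\langle d_i,\vartheta\rangle+\zeta_i$, where the $\zeta_i$ are fresh standard Gaussians.
Then $\E_\zeta\|\hat\vartheta-\vartheta\|^2=n^{-\gamma(r)+o(1)}$, where the $o(1)$ term tends to zero in probability.
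\end{theorem}

The algorithm thus solves the bilevel problem exactly, and yet, beyond a ratio independent of $n$, the weights it returns lose a power of $n$ in statistical efficiency.

\subsection{An example in closed form}
Take $H_0=I$ and $F(\theta)=\frac12\|\theta-b_0\|^2+\frac12s_0$, which is the risk under the training distribution itself.
There is no distribution shift, and the exact population flow never moves the weights.
With $u_0=\theta^0-b_0$, Theorem~\ref{thm:population}(iv) shows that the warm-started flow ends at
\[
\frac{dw_\infty}{dw_0}(d,y)\ \propto\ \exp\left(\frac{r\langle d,u_0\rangle^2}{2(1+2r\Delta F)}\right).
\]
These weights ignore the labels and record only the initial error of the model.
Here $L=1+2r\Delta F$, and Theorem~\ref{thm:ess} reads
\begin{gather*}
\ESS(w^\infty)=n^{\min\left(1,\frac2{1+2r\Delta F}\right)+o(1)},\\
\Ent(w^\infty)=\log n-r\Delta F+\tfrac12\log(1+2r\Delta F)+o(1).
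\end{gather*}
The transition takes place exactly at $r_c=1/(2\Delta F)$.

The example also has a narrow range of useful ratios, like the experiments of~\cite{ivanova2023challenge}.
In the direction $u_0$, the linearization of~\eqref{eq:system} at the limit is $\ddot u+L\dot u+rs_0u=0$.
Its slowest mode decays at a rate of at most $2rs_0/L\leq\min(2rs_0,\,s_0/\Delta F)$.
If $s_0\leq2\Delta F$, this rate at $r=r_c$ is $1-\sqrt{1-s_0/(2\Delta F)}\geq s_0/(4\Delta F)$.
Ratios far below $r_c$ are therefore slow, while ratios above $r_c$ lose a power of $n$ and accelerate this mode by a factor of at most four.

\section{Irreversibility beyond Gaussian regression}
\label{sec:general}
The exact law~\eqref{eq:law_intro} uses the fourth moments of a Gaussian.
A one-sided substitute holds for any training set.

\begin{assumption}
\label{ass:analytic}
We have $\ell(\theta;x)=\fit(\theta;x)+\frac\mu2\|\theta\|^2$ with $\mu\geq0$, and $F(\theta)=\frac1m\sum_{j=1}^m\fit(\theta;x'_j)$.
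The function $\fit$ is real analytic on $\R^p\times\R^D$, is convex in $\theta$, and satisfies $\nabla\fit(\theta;0)=0$ for all $\theta$.
Finally, $\nabla^2F\succ0$ everywhere and $\nabla F(\theta^0)\neq0$.
\end{assumption}

The conditions on $\fit$ and $\nabla^2F$ hold for least squares, with $x=(d,y)$, and for binary logistic regression, with $x=yd$, as soon as the test inputs span $\R^p$.

We evaluate the score~\eqref{eq:score} at the test samples and at the origin, although none of these points needs to be in the training set.
This gives
\begin{equation}
\label{eq:ratchet}
\frac1m\sum_{j=1}^m\lambda^k(x'_j)-\lambda^k(0)
=\eta\sum_{j<k}\big\langle\nabla F(\theta^j),H(\theta^j,w^j)^{-1}\nabla F(\theta^j)\big\rangle=:E_k.
\end{equation}
The right-hand side never decreases.
It reaches order $r$ before $\theta$ has had time to leave a neighborhood of $\theta^0$.
From then on, the score varies by order $r$ at least, and we show that such a function cannot be nearly constant on many random samples.

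\begin{theorem}[Irreversible collapse]
\label{thm:collapse}
Under Assumption~\ref{ass:analytic}, let the training samples be i.i.d., and run Algorithm~\ref{algo}.
Each statement below holds simultaneously for all step sizes in the stated range and for \textbf{all} iterations $k\geq1/\rho$.
\begin{enumerate}
\item[(i)] Let $\mu>0$, and let the training law have a bounded density with bounded support.
There are $a,\rho_0,C>0$, independent of $n$, such that with probability at least $1-1/n$, for $\rho\leq\rho_0$ and $r\geq1$, a set of at most
\[
C\big(n\,r^{-a}+\log^{D+1}n\big)
\]
samples carries mass at least $1-e^{-\sqrt r}$ under $w^k$.
\item[(ii)] For least squares, let the training law have any density, and let $n>N:=p(p+3)/2$.
Almost surely there is $c>0$, depending on the data, such that for all $\rho,r>0$ the $N$ largest entries of $w^k$ sum to at least $1-ne^{-cr}$.
\item[(iii)] Under Assumption~\ref{ass:gauss}, there is $C>0$ such that with probability tending to one, for all $\rho>0$ and $r\geq C\log^2n$, the $\lceil\log^{2p+7}n\rceil$ samples with the largest values of $x_i^T\Sigma_0^{-1}x_i$ carry mass at least $1-1/\log n$ under $w^k$.
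\end{enumerate}
\end{theorem}

Nothing is assumed about the trajectory.
The conclusions hold if the algorithm oscillates forever, and they also hold after the test gradient has vanished.
Item (ii) covers the mixture of Gaussians on which sparsity is illustrated in~\cite{ivanova2023challenge}.
In item (iii), the mass is confined to a set of outliers that does not depend on the test data.

Mean estimation escapes this argument because it violates $\nabla\fit(\theta;0)=0$.
There, differences of training losses are affine in $\theta$.
In regression, differences of losses can reproduce the test loss, curvature included, and this is what yields~\eqref{eq:ratchet}.

\section*{Discussion \& Conclusion}
For Gaussian regression, warm-started reweighting needs no separation of time scales to find a global solution.
The ratio decides which solution is found, and it does so through an exact exchange between test loss and training curvature.
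For a ratio that varies in time, the same computation gives $\frac{d}{dt}\tr H=-2r(t)\frac{d}{dt}F$.
What counts is therefore the ratio in force while the test loss is falling, and lowering it afterwards does not undo the increase.

The closest work is~\cite{ivanova2023challenge}, from which we take the algorithm, the flow and the question.
Its theorem for $r\to\infty$ concerns a bounded horizon and assumes a Lyapunov inequality at every $w$.
As stated, that inequality cannot hold at two distinct vertices of the simplex, where the mirror field vanishes.
Theorem~\ref{thm:collapse} needs no such hypothesis.
Du, Zhao and Li~\cite{du2026difficulty} prove concentration on one sample when the gradient alignments are held constant.
Das et al.~\cite{das2026less} show that one-step hypergradients can fail in data mixing, and prove convergence with longer inner loops when the value function is convex.
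Reweighting in networks with noisy labels is studied in~\cite{revisiting2025}, and Xiao and Chen~\cite{xiao2024unlocking} obtain global convergence of a penalty method for least-squares data cleaning.
The general guarantees for warm-started solvers~\cite{arbel2021amortized,dagreou2022framework} require the inner problem to be solved fast enough relative to the outer one.
That warm starts leave a memory of the trajectory was pointed out by Vicol et al.~\cite{vicol2022implicit} for overparameterized problems.
To our knowledge, none of these works identifies the limiting weights at an arbitrary ratio.

Several of our tools are classical.
Gaussian laws are known to be preserved by replicator dynamics with quadratic payoffs~\cite{cressman2006stability}.
System~\eqref{eq:system} is a matrix relative of the zero-temperature Nos\'e--Hoover dynamics used for optimization by Karoni, Leimkuhler and Stoltz~\cite{karoni2023friction}, and we use the same standard cross term in the Lyapunov function.
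Once the limiting weights are known, the exponent in Theorem~\ref{thm:ess} follows from a computation familiar from the random energy model~\cite{derrida1981rem}.

Some questions remain open.
Our finite-sample constants depend on the dimension.
In the Gaussian model, we do not describe the ratios between $\log n/\log\log n$ and $\log^2n$.
Theorem~\ref{thm:collapse} does not decide whether the parameters converge, and it covers neither multiclass labels nor stochastic gradients.

\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:mean}}
Let $r'=r/(1+\mu)$.
Up to a term that does not depend on $x$, the score is $\langle a,x\rangle$, where $\dot a=-r'(\theta-\theta_F)$.
The function
\[
\Phi(a)=\log\sum_i\exp\langle a,x_i-(1+\mu)\theta_F\rangle
\]
is coercive and strictly convex by the assumption on $\theta_F$.
Its gradient is $\E_w[x]-(1+\mu)\theta_F$, so $\dot\theta=-(1+\mu)(\theta-\theta_F)+\nabla\Phi(a)$.
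Hence
\[
\ddot a+(1+\mu)\dot a+r'\nabla\Phi(a)=0.
\]
The coercive energy $\frac12\|\dot a\|^2+r'\Phi(a)$ has derivative $-(1+\mu)\|\dot a\|^2$.
By LaSalle's principle, $a$ converges to the minimizer of $\Phi$.
The limit $w^\infty$ satisfies $\E_{w^\infty}[x]=(1+\mu)\theta_F$, and this equation characterizes the global solutions of~\eqref{eq:bilevel}.
Since $\log w_i^\infty$ is affine in $x_i$, any other global solution $w$ satisfies $\Ent(w^\infty)-\Ent(w)=\KL(w\|w^\infty)\geq0$.
\qed

\subsection{Proof of Proposition~\ref{prop:system}}
\label{app:system}
We carry out the computation for a general measure, since we will also apply it to the weighted sample.
Let $\Sigma=\E_w[xx^T]\succ0$, and write
\[
\varepsilon=\langle d,\theta\rangle-y,\qquad g=\E_w[\varepsilon d]=\nabla G,\qquad f=\nabla F(\theta),\qquad v=H^{-1}f.
\]
The second-moment matrix of $(d,\varepsilon)$ is
\[
\tilde\Sigma=\begin{bmatrix}H&g\\g^T&\sigma^2\end{bmatrix}=J\Sigma J^T,\qquad J=J^{-1}=\begin{bmatrix}I&0\\\theta^T&-1\end{bmatrix}.
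\]
Its two Schur complements are $S=H-gg^T/\sigma^2$ and $s=\sigma^2-g^TH^{-1}g$.
Thus $S\succ0$, $s>0$, and $(z,S,s)$ is a smooth function of $(\theta,\Sigma)$.
The Sherman--Morrison formula for $H=S+zz^T$ gives $\sigma^2=s(1+z^TS^{-1}z)$, so $(\theta,z,S,s)$ in turn determines $\Sigma$ smoothly.
Since $\|z\|^2\leq\tr H$, we have
\begin{equation}
\label{eq:traces}
\tr\tilde\Sigma^{-1}=\tr S^{-1}+\frac1s,\qquad \tr\tilde\Sigma\leq\tr H+s\big(1+\tr H\,\tr S^{-1}\big).
\end{equation}

The score evolves by $\dot\lambda=r\varepsilon\langle d,v\rangle$.
Therefore
\begin{equation}
\label{eq:sigmadot}
\dot\Sigma=r\,\mathrm{Cov}_w\big(xx^T,\varepsilon\langle d,v\rangle\big)=r\big(\alpha\beta^T+\beta\alpha^T+\mathcal R\big),
\end{equation}
where $\alpha=\E_w[\varepsilon x]$, $\beta=\E_w[\langle d,v\rangle x]$, and
\[
\mathcal R=\E_w\big[xx^T\varepsilon\langle d,v\rangle\big]-\Sigma\,\E_w\big[\varepsilon\langle d,v\rangle\big]-\alpha\beta^T-\beta\alpha^T.
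\]
By Isserlis' formula, $\mathcal R=0$ when $w$ is a centered Gaussian.

We now drop $\mathcal R$.
We have $J\alpha=(g,\sigma^2)$ and $J\beta=(f,\langle g,v\rangle)$, because $Hv=f$.
For any velocity $\dot\theta$, differentiating $\tilde\Sigma=J\Sigma J^T$ gives
\begin{align}
\dot H&=r(gf^T+fg^T),\label{eq:Hdot}\\
\dot g&=H\dot\theta+r\sigma^2f+r\langle g,v\rangle g,\nonumber\\
\tfrac{d}{dt}\sigma^2&=2\langle g,\dot\theta\rangle+2r\sigma^2\langle g,v\rangle.\nonumber
\end{align}
Let $\chi=H^{-1}g$, so that $\langle\chi,f\rangle=\langle g,v\rangle$.
Substituting the three equations gives
\[
\dot s=\tfrac{d}{dt}\sigma^2-2\langle\chi,\dot g\rangle+\chi^T\dot H\chi=0.
\]
For the exact bilevel flow $g=0$, so $\dot H=0$ as well.
For the warm-started flow, $\dot\theta=-g=-\sigma z$, and
\[
\dot z=\frac{\dot g}\sigma-\frac{z}{2\sigma^2}\tfrac{d}{dt}\sigma^2
=-Hz+r\sigma f+r\langle g,v\rangle z+\|z\|^2z-r\langle g,v\rangle z=r\sigma f-Sz.
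\]
Finally, $\dot S=r\sigma(zf^T+fz^T)-\dot zz^T-z\dot z^T=Szz^T+zz^TS$.
\qed

\medskip
After~\eqref{eq:sigmadot}, this computation is purely algebraic.
For a general $w$, system~\eqref{eq:system} therefore holds with one additional term: the image of $r\mathcal R$ under the differential of $\Sigma\mapsto(z,S,s)$.

\subsection{Proof of Theorem~\ref{thm:population}}
Let $\xi=\Sigma_0^{-1/2}x$ and write the score as
\begin{equation}
\label{eq:A}
\lambda(x)=\tfrac12\xi^T(I-A)\xi,\qquad A=A^T,\qquad A_0=I.
\end{equation}
The population flow is a $C^1$ ODE for $(\theta,A)$ on the open set $A\succ0$, and $\xi\sim\mathcal N(0,A^{-1})$ under $w$.
Let $\mathcal E=\frac12\|z\|^2+r(F(\theta)-\min F)$.
On the maximal interval of existence,~\eqref{eq:system} gives
\begin{equation}
\label{eq:monotone}
\dot{\mathcal E}=-z^TSz,\qquad \tfrac d{dt}\tr S=2z^TSz,\qquad \tfrac d{dt}\tr S^{-1}=-2z^TS^{-1}z.
\end{equation}
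Hence $\tr S+2\mathcal E=\tr H+2r(F-\min F)$ is constant, which is (ii).
It follows that $\theta$, $\tr H$ and $\tr S^{-1}$ are bounded, and $s=s_0$.
By~\eqref{eq:traces}, $A$ stays in a compact set of positive definite matrices, so the solution is global.

Since $S\succeq cI$, the first identity in~\eqref{eq:monotone} gives $\int_0^\infty\|z\|^2dt<\infty$.
Both $\dot z$ and $\ddot z$ are bounded, so Barbalat's lemma gives first $z\to0$ and then $\dot z\to0$.
As $\sigma^2\geq s_0$, the equation for $\dot z$ shows that $\nabla F(\theta_t)\to0$.
Also $\theta-\theta^*(w)=\sigma H^{-1}z\to0$.
Since $\|\dot S\|\leq C\|z\|^2$ is integrable, $S$ and $H=S+zz^T$ converge to a common limit $H_\infty\succ0$.
This proves (i).

If the critical point is unique, the bounded trajectory $\theta_t$ converges to it, and it minimizes $F$.
Then $\tilde\Sigma\to\mathrm{diag}(H_\infty,s_0)$, which is (iii).

For (iv), let $u=\theta-\theta_F$.
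Then $f=qu$ and $g=-\dot u$, so~\eqref{eq:Hdot} says that $H+rq\,uu^T$ is constant.
\qed

\subsection{Proof of Theorem~\ref{thm:finite}}
The $\xi_i=\Sigma_0^{-1/2}x_i$ are standard Gaussians in dimension $D=p+1$.
Let
\[
\omega_A(\xi)=(\det A)^{1/2}e^{\xi^T(I-A)\xi/2},\qquad \mathcal K_R=\{A=A^T:\ R^{-1}I\preceq A\preceq RI\}.
\]
The function $\omega_A$ is the density of $\mathcal N(0,A^{-1})$ with respect to $\mathcal N(0,I)$.
With the notation~\eqref{eq:A}, the weights are $w_i\propto\omega_A(\xi_i)$.
We first need a law of large numbers that tolerates infinite variance.

\begin{lemma}
\label{lem:lln}
There are $c_0,C>0$, depending only on $D$, such that the following holds for every $R\geq2$ with probability at least $1-R^Cn^{-c_0/R}$.
For all $A\in\mathcal K_R$ and all monomials $\phi$ of degree at most four,
\[
\Big|\frac1n\sum_{i=1}^n\omega_A(\xi_i)\phi(\xi_i)-\E_{\mathcal N(0,A^{-1})}\phi\Big|\leq R^Cn^{-c_0/R}.
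\]
\end{lemma}
\begin{proof}
Fix $\phi$ and call $Z(A)$ the difference to be bounded.
On the convex set $\mathcal K_R$, both $\omega_A\phi$ and its gradient in $A$ are bounded by
\[
W(\xi)=R^C(1+\|\xi\|^6)\,e^{(1-1/R)\|\xi\|^2/2}.
\]
Let $B=\{\|\xi\|^2\leq\frac12\log n\}$.
Integrating against the standard Gaussian density gives
\[
\E W\leq R^C,\qquad \E[W1_{B^c}]\leq R^Cn^{-1/(8R)},\qquad \E[W^21_B]\leq R^Cn^{1/4}.
\]
Here we used $e^{-\|\xi\|^2/(2R)}\leq n^{-1/(8R)}e^{-\|\xi\|^2/(4R)}$ outside $B$, and $e^{\|\xi\|^2/2}\leq n^{1/4}$ inside $B$.
We bound the contribution of $B$ by its standard deviation and that of $B^c$ by its first moment.
For each $A$, this gives $\E|Z(A)|\leq R^Cn^{-1/(8R)}$.

The Lipschitz constant of $Z$ has expectation at most $2\E W$.
For $\epsilon\leq1$, the set $\mathcal K_R$ has an $\epsilon$-net with at most $(CR/\epsilon)^{D^2}$ points.
Hence
\[
\E\sup_{\mathcal K_R}|Z|\leq R^C\big(\epsilon^{-D^2}n^{-1/(8R)}+\epsilon\big).
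\]
We take $\epsilon=n^{-1/(8R(D^2+1))}$, apply Markov's inequality at level $\sqrt\epsilon$, and sum over the monomials.
\end{proof}

Let $R=C_1(2+r)$, where the constant $C_1\geq1$ is chosen in Step~3, and work on the event of Lemma~\ref{lem:lln}.
We call a quantity \emph{moderate} if its norm is at most $R^K$, and \emph{negligible} if its norm is at most $R^K(\rho+n^{-c_0/R})$, for some $K$ that depends only on $\Sigma_0,F,\theta^0,r_0$.
We take $c\leq c_0/C_1$ in the theorem.
Since $R\leq(2+r)^{1+\log_2C_1}$, a large enough $C$ then makes each of the finitely many negligible quantities below smaller than $\delta R^{-K'}$, for any prescribed $K'$.
In particular, the event of the lemma has probability at least $1-\delta$.

\textbf{Step 1: the sample moments follow a perturbation of~\eqref{eq:system}.}
The empirical flow is an ODE $\dot Y=X(Y)$ for $Y=(\theta,A)$.
By~\eqref{eq:score}, Algorithm~\ref{algo} is exactly its Euler scheme with step $\rho$.
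From now on, $\Sigma,H,\sigma,z,S,s$ are computed from the weighted \emph{sample}.
Let
\[
u=\theta-\theta_F,\qquad \psi^2=\|z\|^2+\|u\|^2,\qquad \mathcal U=\{(\theta,A):\ \|u\|\leq R,\ A\in\mathcal K_R\}.
\]
On $\mathcal U$, the lemma shows that the moments of $\xi$ under $w$, up to order four, differ negligibly from those of $\mathcal N(0,A^{-1})$.
This has three consequences.
\begin{itemize}
\item The quantities $\Sigma,\tilde\Sigma,H,S,\sigma,s$ and their inverses are moderate.
\item The derivative of $\Sigma$ in $A$ consists of covariances of quadratic forms, so it is moderate. Hence so are the derivatives of $X$ and of $Y\mapsto(z,S,s)$.
\item The remainder $\mathcal R$ in~\eqref{eq:sigmadot} is linear in $v$, with negligible coefficients.
\end{itemize}
We have $\|f\|\leq C\|u\|$.
The $\theta$-component of $X$ is $-\sigma z$ and its $A$-component is linear in $v$.
Thus $\|X(Y)\|\leq R^K\psi$ on $\mathcal U$.

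Let $Y_t$ be the piecewise linear interpolation with $Y_{k\rho}=Y^k$, and let $\tau$ be the first time at which it reaches the boundary of the convex set $\mathcal U$.
For $k\rho<t<\min((k+1)\rho,\tau)$, we have $\dot Y_t=X(Y^k)$ and
\[
\|X(Y^k)-X(Y_t)\|\leq R^K\rho\,\|X(Y^k)\|.
\]
Since $R^K\rho\leq1/2$, this gives $\|\dot Y_t-X(Y_t)\|\leq2R^K\rho\,\|X(Y_t)\|$.
For the flow, this error is absent.
By the remark that ends Appendix~\ref{app:system}, for almost every $t<\tau$, \emph{the four equations~\eqref{eq:system} hold up to errors of norm at most $\epsilon\psi$, where $\epsilon$ is negligible.}

\textbf{Step 2: exponential decay.}
Choose a moderate $P\geq2$ such that, on $\mathcal U$,
\[
P^{-1}I\preceq S\preceq PI,\quad \sigma\leq P,\quad r\sigma\langle f,u\rangle\geq\frac{\|u\|^2}P,\quad \frac{\psi^2}P\leq\mathcal E\leq P\psi^2.
\]
This is possible because $r\geq r_0$ and $F$ is smooth and strongly convex.
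Let $b=1/(4P^4)$ and $V=\mathcal E-b\langle z,u\rangle$, so that $\mathcal E/2\leq V\leq2\mathcal E$.
By Step~1, for a negligible $\epsilon'$,
\begin{align*}
\dot V&\leq-z^TSz-br\sigma\langle f,u\rangle+b\langle Sz,u\rangle+b\sigma\|z\|^2+\epsilon'\psi^2\\
&\leq-\Big(\frac1P-\frac{bP^3}2-bP\Big)\|z\|^2-\frac b{2P}\|u\|^2+\epsilon'\psi^2\\
&\leq-\frac b{4P}\psi^2\ \leq\ -\frac V{32P^6}.
\end{align*}
The second line uses $P\|z\|\|u\|\leq\frac{P^3}2\|z\|^2+\frac1{2P}\|u\|^2$.
It follows that
\begin{equation}
\label{eq:decay}
\psi_t\leq R^Ke^{-t/R^K}\qquad\text{for }t<\tau.
\end{equation}
In particular, $\int_0^\tau\psi\,dt$ is moderate, and the errors of Step~1 have a negligible integral over $[0,\tau)$.

\textbf{Step 3: the trajectory stays in $\mathcal U$.}
We integrate the perturbed versions of~\eqref{eq:monotone} and of $\dot s=0$.
The initial sample moments differ negligibly from the population ones, which we mark with a subscript $0$.
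For all $t<\tau$, up to negligible errors,
\begin{equation}
\label{eq:approx}
\mathcal E\leq\mathcal E_0,\quad \tr S^{-1}\leq\tr S_0^{-1},\quad s=s_0,\quad \tr H+2rF(\theta)=\tr H_0+2rF(\theta^0).
\end{equation}
The first relation gives $F(\theta)-F(\theta_F)\leq\Delta F+(\|z_0\|^2+1)/r_0$.
With~\eqref{eq:traces}, we obtain
\begin{equation}
\label{eq:apriori}
\|u\|\leq C_2,\qquad C_2^{-1}\Sigma_0\preceq\Sigma\preceq C_2(2+r)\Sigma_0,
\end{equation}
for a constant $C_2\geq1+\|\theta^0-\theta_F\|$ that depends on $\Sigma_0,F,\theta^0,r_0$ and not on $C_1$.
The eigenvalues of $A^{-1}$ therefore lie in $[(2C_2)^{-1},2C_2(2+r)]$.
We choose $C_1=4C_2$.
Then $Y_0$ is interior to $\mathcal U$, and $Y_t$ stays in a compact subset of the interior for $t<\tau$.
Hence $\tau=\infty$.

\textbf{Step 4: the limit.}
By~\eqref{eq:decay} and $\|X\|\leq R^K\psi$, the iterates $Y^k$ converge geometrically.
At the limit, $u=0$ and $z=0$.
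Thus $\theta^*(w^\infty)=\theta_F$, and $w^\infty$ is a global solution.
The bound on $\tr H(w^\infty)$ is the last relation in~\eqref{eq:approx}.

For the entropy, we write
\[
\log n-\Ent(w)=\E_w\log\omega_A-\log\Big(\frac1n\sum_i\omega_A(\xi_i)\Big).
\]
The function $\log\omega_A$ is a quadratic polynomial with moderate coefficients.
By Lemma~\ref{lem:lln}, the right-hand side differs negligibly from
\begin{equation}
\label{eq:kl}
\KL\big(\mathcal N(0,A^{-1})\,\|\,\mathcal N(0,I)\big)=\frac12\sum_{j=1}^D(l_j-1-\log l_j),
\end{equation}
where the $l_j$ are the eigenvalues of $A^{-1}$.
Step~3 bounds this sum by $C(1+r)$.
At the limit, the argument for~\eqref{eq:Lbound} gives $\max_jl_j\geq2r\Delta F/\tr H_0$, since the errors are negligible.
The lower bound then follows from $l-1-\log l\geq\max(0,l/2-1)$.
\qed

\subsection{Proof of Theorem~\ref{thm:ess}}
The ratio is now fixed, so $R$ is a constant and negligible quantities tend to zero.
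All statements below hold with probability tending to one.

\textbf{The limit of the score.}
The previous proof applies to the population flow, with no error terms.
The sample and population versions of $(\theta,z,S,s)$ thus stay in a fixed compact set on which~\eqref{eq:system} is Lipschitz.
By Gronwall's lemma, their difference tends to zero on each interval $[0,T]$.
By~\eqref{eq:decay}, each of them moves by at most $Ce^{-cT}$ after time $T$.
Hence the final matrix $A$ of the algorithm converges in probability to $A_\infty=\Sigma_0^{1/2}\Sigma_\infty^{-1}\Sigma_0^{1/2}$.
The limit of the entropy follows from~\eqref{eq:kl}.
The bounds on $\gamma$ follow from~\eqref{eq:Lbound} and from the population version of~\eqref{eq:apriori} with $r_0=1$.

\textbf{The effective sample size.}
We have $\max_i\|\xi_i\|^2\leq(2+o(1))\log n$, and $\frac1n\sum_i\omega_A(\xi_i)\to1$ by Lemma~\ref{lem:lln}.
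Therefore, uniformly in $i$,
\[
(w_i^\infty)^2=n^{-2+o(1)}\exp\big(\xi_i^T(I-A_\infty)\xi_i\big).
\]
The largest eigenvalue of $I-A_\infty$ is $a=1-1/L>0$.
Let $\nu$ be an associated unit eigenvector.

For the upper bound, we use $(w_i^\infty)^2\leq n^{-2+\max(0,2a-1)+o(1)}e^{\|\xi_i\|^2/2}$.
Since $\E[e^{\|\xi\|^2/2}1_{\|\xi\|^2\leq3\log n}]\leq C\log^{D/2}n$, Markov's inequality gives $\sum_ie^{\|\xi_i\|^2/2}\leq n^{1+o(1)}$.
Hence $\sum_i(w_i^\infty)^2\leq n^{-\gamma+o(1)}$.

For the lower bound, $\sum_iw_i^2\geq1/n$ always holds.
In addition, fix $\epsilon\in(0,1)$.
The unit ball centered at $\sqrt{(2-\epsilon)\log n}\,\nu$ has Gaussian measure $n^{-1+\epsilon/2+o(1)}$, so it contains some $\xi_{i_*}$.
This sample satisfies $(w_{i_*}^\infty)^2\geq n^{-2+(2-\epsilon)a-o(1)}$.
Since $\epsilon$ is arbitrary and $2-2a=2/L$, we get $\sum_i(w_i^\infty)^2\geq n^{-\gamma-o(1)}$.

\textbf{The risk with new labels.}
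We have $\E_\zeta\|\hat\vartheta-\vartheta\|^2=\sum_i(w_i^\infty)^2\|H^{-1}d_i\|^2$, where $H=H(w^\infty)\to H_\infty\succ0$.
The upper bound follows from $\max_i\|d_i\|^2\leq C\log n$.
By Cauchy--Schwarz, $\sum_i(w_i^\infty)^2\|d_i\|^2\geq(\tr H)^2/\sum_i\|d_i\|^2\geq c/n$.
Finally, the score vanishes when $d=0$, while $\nu^T(I-A_\infty)\nu>0$.
The $d$-component of $\Sigma_0^{1/2}\nu$ is therefore nonzero, and $\|d_{i_*}\|\to\infty$.
The term $i_*$ alone then gives the lower bound $n^{-2/L-o(1)}$.
\qed

\subsection{Proof of Theorem~\ref{thm:collapse}}
We replace $\lambda^k$ by $\lambda^k-\lambda^k(0)=\eta\sum_{j<k}\langle\nabla\fit(\theta^j;\cdot),v^j\rangle$.
This leaves the weights unchanged, and~\eqref{eq:ratchet} becomes $\frac1m\sum_j\lambda^k(x'_j)=E_k$.

Fix $c_1\in(0,1]$ such that $\|\nabla F\|\geq c_1$ on the ball of radius $c_1$ around $\theta^0$.
Let $\Lambda\geq1$ bound $\|\nabla\ell(\theta;x_i)\|$ and $\|\nabla^2\ell(\theta;x_i)\|$ on this ball, for all $i$.
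The iterate $\theta^j$ is in the ball for all $j\leq c_1/(\Lambda\rho)$.
Each such iterate contributes at least $\eta c_1^2/\Lambda$ to $E_k$, and the other contributions are nonnegative.
Hence
\begin{equation}
\label{eq:Ek}
E_k\geq c_1^3\,r/\Lambda^2\qquad\text{for all }k\geq1/\rho.
\end{equation}

\subsubsection*{Proof of (i)}
Let $K\subset\R^D$ be a closed ball that contains $0$, the test samples and the support of the training law.
We can take $\Lambda$ constant in~\eqref{eq:Ek}, so $E_k\geq cr$.
We write $\|\cdot\|_K$ for the supremum norm on $K$, and similarly for other sets.

\textbf{Step 1: the parameters are bounded.}
Let $\beta=\sup_{x\in K}\|\nabla\fit(0;x)\|$.
Let $\Theta$ be a closed ball centered at $0$, of radius at least $\beta/\mu$, that contains $\theta^0$ and the critical point of $F$ if there is one.
Choose $\rho_0$ such that $\mu I\preceq\nabla^2\ell\preceq\rho_0^{-1}I$ on $\Theta\times K$.
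For $\rho\leq\rho_0$ and any $w$, the map $\theta\mapsto\theta-\rho\nabla G(\theta,w)$ is $(1-\rho\mu)$-Lipschitz on $\Theta$ and moves $0$ by at most $\rho\beta$.
It therefore maps $\Theta$ into itself.

Let $\bar\theta$ be the critical point of $F$ if there is one, and $\bar\theta=\theta^0$ otherwise.
Since $\nabla^2F\succ0$ and $\Theta$ is compact, in both cases
\begin{equation}
\label{eq:errorbound}
\|\theta-\bar\theta\|\leq C\|\nabla F(\theta)\|\qquad\text{on }\Theta.
\end{equation}

\textbf{Step 2: the normalized scores lie in a compact family.}
By analyticity, there is a bounded convex open neighborhood $U$ of $K$ in $\mathbb C^D$ to which $\nabla\fit(\theta;\cdot)$ and $\nabla^2\fit(\theta;\cdot)$ extend holomorphically, with bounds uniform in $\theta\in\Theta$.
We split $\lambda^k=\lambda'+\lambda''$, where
\[
\lambda'(x)=\Big\langle\nabla\fit(\bar\theta;x),\ \eta\sum_{j<k}v^j\Big\rangle.
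\]
By~\eqref{eq:errorbound} and the bounds on $H$,
\[
\|\lambda''\|_U\leq C\eta\sum_{j<k}\|\theta^j-\bar\theta\|\,\|v^j\|\leq C\eta\sum_{j<k}\|\nabla F(\theta^j)\|^2\leq CE_k.
\]
Moreover, $E_k\leq\|\lambda^k\|_K$ by~\eqref{eq:ratchet}.
The function $\lambda'$ lies in a fixed space of bounded holomorphic functions of dimension at most $p$.
On that space, $\|\cdot\|_K$ is a norm by the identity theorem, so it is equivalent to $\|\cdot\|_U$.
Hence
\[
\|\lambda^k\|_U\leq C\|\lambda'\|_K+\|\lambda''\|_U\leq C\|\lambda^k\|_K+CE_k\leq C_3\|\lambda^k\|_K.
\]
For all step sizes and all $k\geq1$, the function $\lambda^k/\|\lambda^k\|_K$ thus belongs to the deterministic set
\[
\mathcal F=\big\{\phi\text{ holomorphic on }U,\text{ real on }K:\ \phi(0)=0,\ \|\phi\|_K=1,\ \|\phi\|_U\leq C_3\big\}.
\]
By Montel's theorem, $\mathcal F$ is compact for locally uniform convergence.
It contains no constant function.

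\textbf{Step 3: thin level sets have small probability.}
We use the following sublevel set estimate~\cite[Section~2]{carbery1999}.
If a smooth real function $\varphi$ satisfies $|\varphi^{(j)}|\geq c$ on an interval, for some $j\geq1$, then the subset of that interval where $|\varphi|\leq\epsilon$ has measure at most $C_j(\epsilon/c)^{1/j}$.

Let $\phi\in\mathcal F$ and $x\in K$.
Since $\phi$ is analytic and not constant, some directional derivative $\partial_\nu^j\phi(x)$, with $\nu\in\R^D$ and $j\geq1$, is nonzero.
By Cauchy's estimates, this derivative stays bounded away from zero on a real ball around $x$, uniformly over a neighborhood of $\phi$ in $\mathcal F$.
We apply the estimate on the lines parallel to $\nu$, integrate, and take a finite subcover of $\mathcal F\times K$.
Since the training density is bounded, there is $b>0$ such that
\begin{equation}
\label{eq:sublevel}
\mathbb P\big(|\phi(x_1)-t|\leq\epsilon\big)\leq C\epsilon^b\qquad\text{for all }\phi\in\mathcal F,\ t\in\R,\ \epsilon>0.
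\end{equation}

\textbf{Step 4: thin level sets contain few samples.}
We claim that with probability at least $1-1/n$, for all $\phi\in\mathcal F$, $t\in\R$ and $\epsilon>0$,
\begin{equation}
\label{eq:count}
\#\{i:\ |\phi(x_i)-t|\leq\epsilon\}\leq C\big(n\epsilon^b+\log^{D+1}n\big).
\end{equation}
Let $\epsilon_0=n^{-1/b}$.
It suffices to treat $\epsilon_0\leq\epsilon\leq1$ and $|t|\leq2$.

Cover $K$ by finitely many polydiscs whose doubles lie in $U$.
On each of them, a function of $\mathcal F$ is determined to accuracy $\epsilon_0$ by its Taylor coefficients up to degree $C\log n$, each rounded to $C\log n$ bits.
There are at most $C\log^Dn$ such coefficients.
So $\mathcal F$ contains an $\epsilon_0$-net for $\|\cdot\|_K$ with at most $\exp(C\log^{D+1}n)$ elements.

Each set $\{x\in K:|\phi-t|\leq\epsilon\}$ is contained in a set $\{x\in K:|\phi'-t'|\leq\epsilon'\}$, where $\phi'$ is in the net, $t'$ and $\epsilon'$ belong to $\epsilon_0\mathbb Z\cap[-4,4]$, and $\epsilon'\leq4\epsilon$.
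There are at most $\exp(C\log^{D+1}n)$ sets of this form.
If $N_0$ is the number of samples in a set of probability $\pi$, then $\E e^{N_0}\leq e^{2n\pi}$, so $\mathbb P(N_0\geq2n\pi+T)\leq e^{-T}$.
A union bound with $T=C\log^{D+1}n$, together with~\eqref{eq:sublevel}, proves~\eqref{eq:count}.

\textbf{Step 5: conclusion.}
The samples with $nw_i^k<e^{-\sqrt r}$ carry mass at most $e^{-\sqrt r}$, so it remains to count the others.
At most $ne^{-\sqrt r}$ of them have $nw_i^k>e^{\sqrt r}$.
The rest satisfy $|\lambda^k(x_i)-t|\leq\sqrt r$, where $t=\log\big(\frac1n\sum_je^{\lambda^k(x_j)}\big)$.
We divide by $\|\lambda^k\|_K\geq E_k\geq cr$ and apply~\eqref{eq:count} with $\epsilon=1/(c\sqrt r)$.
This proves (i) with $a=b/2$.

\subsubsection*{Proof of (ii)}
The inputs span $\R^p$ almost surely and the weights are positive, so $H\succ0$ and the algorithm is well defined even if $\mu=0$.
The score belongs to the span $\mathcal Q$ of the quadratic monomials in $(d,y)$ other than $y^2$.
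This space has dimension $N$.

Evaluate these $N$ monomials and the constant function at $N+1$ points.
The resulting determinant is a nonzero polynomial in the points, because the functions are linearly independent.
Almost surely, it is nonzero for every set $I$ of $N+1$ samples.
Then $\phi\mapsto\max_{i,j\in I}|\phi(x_i)-\phi(x_j)|$ is a norm on $\mathcal Q$.
Since there are finitely many sets $I$, all these norms are at least $c\,|\frac1m\sum_j\phi(x'_j)|$, with a common $c>0$.

Take for $I$ the $N+1$ samples with the largest weights.
By~\eqref{eq:Ek}, the smallest weight in $I$ is at most $e^{-cE_k}\leq e^{-c'r}$ times the largest one.
Every weight outside the top $N$ is therefore at most $e^{-c'r}$.

\subsubsection*{Proof of (iii)}
Write $\lambda^k(x)=\xi^TM\xi$ with $M$ symmetric.
Let $M_+$ be the largest eigenvalue of $M$, and $\nu$ an associated unit eigenvector.
The score vanishes at $\bar x=(0,\dots,0,1)$, so~\eqref{eq:ratchet} gives $\tr(BM)=E_k$, where
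\[
B=\Sigma_0^{-1/2}\Big(\frac1m\sum_jx'_j(x'_j)^T+\bar x\bar x^T\Big)\Sigma_0^{-1/2}.
\]
This matrix is positive definite because $\nabla^2F\succ0$.
Expanding the trace in an eigenbasis of $M$ gives $M_+\geq E_k/\tr B$ and $\|M\|\leq M_+\tr B/\lambda_{\min}(B)$.
With probability tending to one, we can take $\Lambda=C\log n$ in~\eqref{eq:Ek}.
Then $M_+\geq1$ as soon as $r\geq C\log^2n$ with $C$ large enough.

Define two radii by
\[
\varrho^2=2\log n-(D+2)\log\log n,\qquad \varrho_1^2=2\log n-(3D+8)\log\log n.
\]
A ball of radius $1/(2\varrho)$ centered on the sphere of radius $\varrho$ has Gaussian measure at least $c\varrho^{-D}e^{-\varrho^2/2}\geq c\log n/n$.
It is thus empty with probability at most $n^{-c}$.
The sphere has a $1/(2\varrho)$-net with at most $C\varrho^{2D}$ points.
So, with probability tending to one, every point of the sphere is within distance $1/\varrho$ of some $\xi_i$.
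Applying this to the point $\varrho\nu$ gives, for large $n$,
\[
\max_i\lambda^k(x_i)\geq M_+(\varrho^2-2)-\|M\|/\varrho^2\geq M_+(\varrho^2-3).
\]
For large $n$ we have $\varrho_1^2\leq\varrho^2-3$, so every sample with $\|\xi_i\|\leq\varrho_1$ satisfies
\[
w_i^k\leq\exp\big(M_+(\|\xi_i\|^2-\varrho^2+3)\big)\leq\exp\big(\|\xi_i\|^2-\varrho^2+3\big).
\]
The last expression does not depend on the algorithm.
Its sum over these samples has expectation at most $Cn\varrho_1^De^{\varrho_1^2/2-\varrho^2}\leq C\log^{-2}n$.
The number of samples with $\|\xi_i\|>\varrho_1$ has expectation at most $Cn\varrho_1^De^{-\varrho_1^2/2}\leq C\log^{2D+4}n$.
By Markov's inequality, with probability tending to one, the first group carries mass at most $1/\log n$ and the second has at most $\log^{2D+5}n=\log^{2p+7}n$ elements.
\qed

\end{document}
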